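# Analysis of the Sample Complexity of Constrained Discrimination with Many Groups

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

In constrained discrimination, an observation is allocated to one of $G$ groups or to a reserved judgment region, and each of the $G(G-1)$ intergroup misclassification rates must stay below a limit. Selecting a rule from a class of dimension $q$ can require order $q$ observations from every group. We show that this cost is avoidable. With equal priors, equal group sizes and a common limit $\alpha$, a two-stage method needs only $(q+G)/(\alpha\epsilon^2)$ observations *in total*, up to a logarithmic factor. With high probability, it returns a randomized rule that meets every limit and is within $\epsilon$ of the best feasible rule in the class.

For arbitrary classes, priors, group sizes and limits, we bound the loss by a quantity that records how shattered sets can be divided among the groups. This requires each limit to permit a logarithmic number of training errors. For limits at most $1/6$, the bound is sharp up to logarithmic factors for every class satisfying a mild nondegeneracy condition, in the worst case over which groups are rewarded for correct classification. The main tool is a vector-valued Vapnik-Chervonenkis inequality.

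**Keywords:** constrained discriminant analysis, multi-category classification, reserved judgment, sample complexity, VC Theory.

## 2 Introduction

The errors of a classification rule are seldom equally serious. A diagnostic system with hundreds of possible outcomes can be accurate overall and still routinely mistake one disease for another. Anderson [3] proposed to maximize the probability of correct classification subject to a limit on every intergroup error rate, with the option to reserve judgment. Gallagher, Lee, and Patterson [7] gave a mixed-integer program, (DAMIP), that fits Anderson's rule to data. Brooks and Lee [5] used VC Theory to study its generalization when the group densities are known.

Brooks and Lee begin from the observation that good rules are harder to obtain for many groups than for two. The usual theory agrees. A misclassification rate for group $h$ is estimated from group $h$ alone, so uniform convergence charges each group for the complexity of the class. That complexity typically grows with $G$. For linear rules on $d$ attributes, the resulting requirement is of order $Gd$ observations per group.

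The two-group problem is well understood. Scott and Nowak [16] analyzed constrained empirical optimization with one limit, and Kalan and Kpotufe [11] studied its distribution-free rates. Kalan, Deng, and Hamidi [10] obtained minimax rates, up to logarithms, for two groups with two limits and abstention. For several groups, Tian and Feng [17] and Narasimhan et al. [12] give methods that satisfy constraints up to a vanishing tolerance. Gangrade, Kag, and Saligrama [8] reduce selective classification to one-sided problems. These works do not determine the optimal dependence on $G$ under pairwise limits. Bounds that are additive in the dimension and the number of populations are known in multi-distribution learning [4, 15, 21], but there the learner chooses adaptively which population to sample.

Here the group sizes are fixed in advance, and nothing is assumed about the distributions. The results are as follows.

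1. With equal priors, sizes and limits, a total sample size proportional to the *sum* $q+G$ suffices, up to a logarithm. For linear rules, the sample size per group depends on $G$ only through that logarithm (Corollary 6.1).
2. For every class, the loss is at most a polylogarithmic multiple of a combinatorial quantity $R$, provided that the limits permit logarithmically many training errors (Theorem 4.5). For nondegenerate classes and limits at most $1/6$, no method can do better than order $R$ in the worst case over the set of rewarded groups (Theorem 5.3).
3. The *product* $qG$ is necessary for some classes if the method must return a member of the class or a mixture of members. It can also be necessary if the pairwise limits are replaced by one limit on the total error rate of each group (Propositions 6.2 and 6.3).

The explanation is that an excessive rate of allocation to group $g$ can be repaired by reserving judgment on some allocations to $g$, at no cost to the other groups. It is therefore enough to show that a classifier cannot overfit in many groups at once.

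The rest of this section fixes the problem and defines $R$. Section 3 describes the method, Section 4 bounds its loss, and Section 5 proves the lower bound. Section 6 treats particular models.

### 2.1 Misclassification Limits

Let $\mathcal G=\{1,\dots,G\}$ with $G\ge2$, and let $0$ denote reserved judgment. Group $h$ has an unknown distribution $P_h$ on a Borel set $\mathcal X\subseteq\mathbb R^d$, and a known weight $\pi_h\ge0$. The weights are usually the prior probabilities, but need not sum to one.

A *classifier* is a measurable map $\phi:\mathcal X\to\mathcal G\cup\{0\}$. A randomized *rule* $\psi$ allocates $x$ to group $g$ with probability $\psi_g(x)$, and reserves judgment with the remaining probability. Its rates and its benefit are
$$M^{hg}(\psi)=\int\psi_g\,dP_h,\qquad B(\psi)=\sum_g\pi_gM^{gg}(\psi).$$
The rule is *feasible* if $M^{hg}(\psi)\le\alpha_{hg}$ for all $h\ne g$, where $\alpha_{hg}\in(0,1]$. As in the constraints of (DAMIP), these rates are conditional on the true group.

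Let $\mathcal C$ be a nonempty class of classifiers. To avoid questions of measurability we take it to be countable, using rational parameters in the examples. For $S\subseteq\mathcal G$, let $\phi^S(x)=\phi(x)$ if $\phi(x)\in S$, and $\phi^S(x)=0$ otherwise. Put
$$\mathcal C^{\downarrow}=\{\phi^S:\phi\in\mathcal C,\ S\subseteq\mathcal G\},$$
and let $\overline{\mathcal C}$ be the set of finite mixtures of members of $\mathcal C^\downarrow$. The target is
$$B^\dagger=\sup\{B(\psi):\psi\in\overline{\mathcal C}\text{ feasible}\}.$$
It is at least the benefit of every feasible member of $\mathcal C$.

The data are two independent samples, each containing $n_h\ge1$ independent observations from each $P_h$. Hats and tildes denote empirical quantities in the first and second samples, respectively. Fix $\delta\in(0,1/8]$, and write
$$n=\sum_hn_h,\qquad \ell=\ln(4G^4/\delta),\qquad L=\ln(4nG^4/\delta).$$
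For $h\ne g$, let $m_{hg}=\alpha_{hg}n_h$ be the permitted number of training errors from $h$ to $g$. Put $m_{gg}=n_g$. The letters $c$ and $C$ denote positive absolute constants.

**Definition 2.1.** The *minimax loss* $\epsilon^*(\pi)$ is the infimum of the $\epsilon\ge0$ for which some method has the following property. For all $P_1,\dots,P_G$, with probability at least $1-\delta$, it returns a feasible rule with benefit at least $B^\dagger-\epsilon$. The method may return any randomized rule.

### 2.2 VC Theory and Profiles

We call $q$ a *dimension bound* if $\mathcal C$ induces at most $(N(G+1)^2)^q$ labelings of any $N\ge1$ points. By Natarajan's lemma [13], the Natarajan dimension is such a bound. We allow $q=\infty$.

A single number does not say which groups the complexity belongs to. The next definition keeps this information.

**Definition 2.2.** Disjoint finite sets $A_1,\dots,A_G\subseteq\mathcal X$ are *shattered* if, for every choice of subsets $A_g'\subseteq A_g$, some member of $\mathcal C^\downarrow$ equals $g$ on $A'_g$ and $0$ on $A_g\setminus A'_g$ for all $g$. The vector $(|A_1|,\dots,|A_G|)$ is then a *profile* of $\mathcal C$.

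If $\phi\in\mathcal C$ takes every value in $S\subseteq\mathcal G$, then the indicator vector $\mathbf 1_S$ is a profile. To see this, choose one point for each value and use the classifiers $\phi^T$, $T\subseteq S$.

**Definition 2.3.** A map $\sigma:\mathcal G\to\mathcal G$ is an *assignment* if, for every $h$,
$$\sum_{g\ne h:\ \sigma(g)=h}\alpha_{hg}\le1 .$$
For $v\in[0,\infty)^G$, with maxima taken over assignments, define
$$\Gamma(v)=\max_\sigma\sum_g\pi_g\min\Big\{1,\sqrt{v_g/m_{\sigma(g)g}}\Big\},\qquad Q=\max_\sigma\sum_g\frac{\pi_g^2}{m_{\sigma(g)g}},$$
and
$$R=\sup\{\Gamma(v):v\text{ is a profile of }\mathcal C\}.$$

One may think of $\sigma(g)$ as the group whose sample is the bottleneck for allocations to $g$. A group has total probability one, which restricts how many of its limits can bind.

Write $|v|=\sum_gv_g$. The function $\Gamma$ is nondecreasing, and for $t\ge1$,
$$\Gamma(v+v')\le\Gamma(v)+\Gamma(v'),\qquad\Gamma(tv)\le\sqrt t\,\Gamma(v),\qquad\Gamma(v)\le\sqrt{Q|v|}.\tag{1}$$
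The last inequality is Cauchy-Schwarz.

Two further facts will be used. For a fixed classifier and $t>0$,
$$P\Big\{n_h\Big(\sqrt{\widehat M^{hg}}-\sqrt{M^{hg}}\Big)^2>t\Big\}\le2e^{-t}.\tag{2}$$
This follows from the relative entropy bound for binomial tails [9], since relative entropy dominates squared Hellinger distance [19]. Also, for an integer $K\ge1$,

> **(P)** numbers in $(0,a]$ with sum at most $Ka$ can be divided into at most $2K$ sets, each with sum at most $a$.

Indeed, if the sets are filled one after another, any two consecutive sets have sum greater than $a$.

## 3 Estimating the Optimal Rule

**Stage 1.** On the first sample, solve
$$\max_{\psi\in\overline{\mathcal C}}\ \widehat B(\psi)\qquad\text{subject to}\quad\widehat M^{hg}(\psi)\le\alpha_{hg},\quad h\ne g.$$
This is a linear program over the finitely many labelings of the sample. It is feasible because $\phi^\emptyset$ always reserves judgment. A basic optimal solution $\hat\psi$ is a mixture of at most $G^2$ classifiers $\phi_j\in\mathcal C^\downarrow$, with weights $p_j$.

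Let $S_j$ be the set of groups that $\phi_j$ uses on the first sample, and replace $\phi_j$ by $\phi_j^{S_j}$. This changes no first-sample rate.

**Stage 2.** For $g\in S_j$ and $h\ne g$, compute the confidence bounds
$$U_j^{hg}=\Big(\sqrt{\widetilde M^{hg}(\phi_j)}+\sqrt{\ell/n_h}\Big)^2,\qquad W_j^g=\Big(\sqrt{\widetilde M^{gg}(\phi_j)}-\sqrt{\ell/n_g}\Big)_+^2 .$$
Set both to zero for $g\notin S_j$. Solve the linear program
$$\max_{0\le t_{jg}\le1}\ \sum_{j,g}\pi_gp_jt_{jg}W_j^g\qquad\text{subject to}\quad\sum_jp_jt_{jg}U_j^{hg}\le\alpha_{hg},\quad h\ne g.$$
The output is the rule
$$\psi_{n,g}(x)=\sum_jp_jt_{jg}I_{\{\phi_j(x)=g\}} .$$
Every rule of this form belongs to $\overline{\mathcal C}$: draw $j$, and retain each group $g$ independently with probability $t_{jg}$.

Calibration on held-out data appears in [18], and randomizing toward abstention to restore feasibility appears in [10]. What has to be shown is that the repair is cheap even when no single group has enough observations to support the class.

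## 4 Generalization of the Two-Stage Method

Measure the overfit of $\phi$ in its allocations to group $g$ by
$$\Delta_g(\phi)=\max_{h\in\mathcal G}\ n_h\Big(\sqrt{\widehat M^{hg}(\phi)}-\sqrt{M^{hg}(\phi)}\Big)^2 .$$
We will describe the vectors $\Delta(\phi)$ that can occur. Inequalities between vectors are coordinatewise.

For a vector $k$ of nonnegative integers, write $k(T)=\sum_{g\in T}k_g$. Call $k\ne0$ *compressible* if, for every set $\Omega$ of at most $2n$ points, there is a family $\mathcal F$ of at most $e^{L|k|}$ labelings of $\Omega$ with the following property. For every $\phi\in\mathcal C$, there is a set $T\subseteq\operatorname{supp}k$ such that
$$k(T)\ge|k|/2\qquad\text{and}\qquad\phi^T|_\Omega\in\mathcal F .$$

The first lemma replaces Sauer's lemma. Counting shattered sets goes back to Pajor [14], and Alon et al. [2] use this count as the potential in a halving argument. Here each group has its own allowance of mistakes, and is abandoned when the allowance runs out.

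**Lemma 4.1.** *Let $k\neq0$. If every profile $v\le k$ satisfies $|v|\le|k|/(12L)$, then $k$ is compressible.*

*Proof.* Fix $\Omega$, and let $D$ be the largest $|v|$ among profiles $v\le k$.

A *system* for $V\subseteq\mathcal C$ is a set of triples $(x,g,g')$, with distinct points $x\in\Omega$, with $g\in\mathcal G$ and with $g'\in(\mathcal G\cup\{0\})\setminus\{g\}$, such that every choice of one label from each triple is realized by a member of $V$. The system *fits* $k'$ if at most $k'_g$ triples have middle entry $g$, for each $g$. Let $\Phi(V,k')$ count the systems for $V$ that fit $k'$. This count is zero if $V$ is empty, and at least one otherwise.

Take a system for $\mathcal C$ that fits $k$, and a uniformly random $S\subseteq\mathcal G$. Keep the triples with $g\in S$ and $g'\notin S$. Each is kept with probability at least $1/4$. The kept points, sorted by their middle entries, are shattered by the classifiers $\phi^S$. Hence the system has at most $4D$ triples, and
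$$\Phi(\mathcal C,k)\le(1+2nG^2)^{4D}\le e^{4LD}.\tag{3}$$

Next fix $x\in\Omega$, and put $V_a=\{\phi\in V:\phi(x)=a\}$. If $a\ne b$ and $g\in\{a,b\}$ is a group with $k'_g\ge1$, then
$$\Phi(V,k')\ge\Phi(V_a,k')+\Phi(V_b,k'-e_g),\tag{4}$$
where $e_g$ is a unit vector. To prove this, note that no system counted on the right contains $x$. Map those counted in the first term to themselves. Map a system counted in the second term to itself if it is not a system for $V_a$. Otherwise, add to it the triple $(x,g,g')$ with $\{g,g'\}=\{a,b\}$. This is an injection into the systems counted on the left.

We now encode a classifier $\phi\in\mathcal C$. Start with $V=\mathcal C$ and $k'=k$, and visit the points of $\Omega$ in a fixed order. At $x$, let $a$ be the smallest label that maximizes $\Phi(V_a,k')$, and let $b=\phi(x)$.

- If $a\ne b$ and $\{a,b\}$ contains a group $g$ with $k'_g\ge1$, take the smallest such $g$. Record $(x,b)$, and replace $(V,k')$ by $(V_b,k'-e_g)$.
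- Otherwise, do nothing.

The classifier $\phi$ always remains in $V$. Since $\Phi(V_b,k'-e_g)\le\Phi(V_a,k')$, inequality (4) shows that each record at least halves $\Phi$. By (3), the number of records is at most $4LD/\ln2\le|k|/2$.

Let $T$ be the set of groups with $k'_g\ge1$ at the end. A group outside $T$ was charged $k_g$ records, so $k(T)\ge|k|/2$. The records determine the whole run, including $T$ and every predicted label $a$. At an unrecorded point, either $\phi(x)=a$, or neither $a$ nor $\phi(x)$ belongs to $T$. Thus the records determine $\phi^T|_\Omega$. The number of possible sets of records is at most $(1+2n(G+1))^{|k|/2}\le e^{L|k|}$. □

**Lemma 4.2.** *With probability at least $1-\delta/2$, there are no $\phi\in\mathcal C$ and compressible $k$ with $\Delta(\phi)\ge64Lk$.*

*Proof.* Fix a compressible $k$. Following [20], introduce an independent copy of the first sample.

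Suppose that some $\phi$ has $\Delta(\phi)\ge64Lk$, and choose the first such $\phi$. By (2), with probability at least $1-2G^2e^{-L}\ge1/2$, all its deviations on the copy are at most $L$. Then each $g\in\operatorname{supp}k$ has a group $h(g)$ for which
$$\frac{|N_g-N'_g|}{\sqrt{N_g+N'_g}}\ \ge\ \big|\sqrt{N_g}-\sqrt{N'_g}\big|\ \ge\ 7\sqrt{Lk_g}.\tag{5}$$
Here $N_g$ and $N'_g$ count the observations from group $h(g)$ that are allocated to $g$, in the sample and in its copy. It suffices to bound the probability that (5) holds for some $\phi$, and to double the bound.

Pair each observation with the corresponding observation of the copy, and exchange each pair independently with probability $1/2$. This preserves the joint distribution. Condition on the observations before the exchanges. This fixes their set of values $\Omega$, and with it the family $\mathcal F$.

Fix $f\in\mathcal F$, a set $T\subseteq\operatorname{supp}k$ with $k(T)\ge|k|/2$, and a group $h(g)$ and a sign $s_g$ for each $g\in T$. There are at most $e^{L|k|}(2G+1)^{|k|}\le e^{2L|k|}$ choices. Compute $N_g$ and $N_g'$ from $f$. Their sum does not depend on the exchanges, and we may assume that it is positive for $g\in T$. Define
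$$Z=\sum_{g\in T}s_g\sqrt{k_g}\,\frac{N_g-N'_g}{\sqrt{N_g+N'_g}} .$$

*Each observation contributes to at most one term*, since $f$ gives it one label. The squared coefficients of the $2n$ observations therefore sum to $k(T)$. So $Z$ is a sum of independent random signs, one for each pair, whose squared coefficients sum to at most $2k(T)$.

If (5) holds on $T$ with the signs $s_g$, then $Z\ge7\sqrt L\,k(T)$. By Hoeffding's inequality, this has probability at most
$$e^{-49Lk(T)/4}\le e^{-6L|k|}.$$
By compressibility, the choices above cover every $\phi\in\mathcal C$. The event for $k$ thus has probability at most $2e^{-4L|k|}$.

At most $G^i$ vectors have $|k|=i$, and $\sum_{i\ge1}2G^ie^{-4Li}\le\delta/2$. □

**Theorem 4.3 (vector-valued VC inequality).** *With probability at least $1-\delta/2$, every $\phi\in\mathcal C^\downarrow$ satisfies both of the following.*

*(a) There are profiles $v^1,\dots,v^r$, with $r\le13L^2$, such that $\Delta(\phi)\le64L\,(v^1+\dots+v^r)$.*

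*(b) $|\Delta(\phi)|\le64L\,(q+G)$.*

*Proof.* Work on the event of Lemma 4.2. Since $\Delta(\phi^S)\le\Delta(\phi)$, we may take $\phi\in\mathcal C$. Put $K_g=\lfloor\Delta_g(\phi)/(64L)\rfloor$, and let $S$ be the set of groups in the range of $\phi$. Then
$$\Delta(\phi)\le64L(K+\mathbf 1_S),$$
and no nonzero $k\le K$ is compressible.

By Lemma 4.1, every nonzero $k\le K$ dominates a profile of size greater than $|k|/(12L)$. Starting from $K$, subtract such profiles repeatedly. Since $|K|\le nG<e^L$, the remainder is zero after at most $\lceil12L^2\rceil$ steps. Adding the profile $\mathbf 1_S$ proves (a).

Every nonzero $k$ with $|k|\ge q$ is compressible: take $T=\operatorname{supp}k$ and use $2n(G+1)^2\le e^L$. Hence $|K|\le q$, which proves (b). □

The next lemma converts overfit into lost benefit. It will be used to pass from the population to the sample, and again to pass back.

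**Lemma 4.4.** *Let $(p_j)$ be a finite probability vector. Let $a_j$ and $b_j$ be nonnegative $G\times G$ arrays, and $\Delta_j$ vectors, such that*
$$a_j^{gg}\le1,\qquad n_h\Big(\sqrt{a_j^{hg}}-\sqrt{b_j^{hg}}\Big)^2\le\Delta_{jg}\qquad\text{for all }j,h,g.$$
*Suppose that $\sum_jp_ja_j^{hg}\le\alpha_{hg}$ for $h\ne g$. Let $E$ be the set of pairs $(h,g)$, $h\ne g$, with $\sum_jp_jb_j^{hg}>\alpha_{hg}$, and suppose that $\sum_{g:(h,g)\in E}\alpha_{hg}\le4$ for each $h$.*

*Then there are $t_{jg}\in[0,1]$ such that $\sum_jp_jt_{jg}b_j^{hg}\le\alpha_{hg}$ for $h\ne g$, and*
$$\sum_{j,g}\pi_gp_jt_{jg}b_j^{gg}\ \ge\ \sum_{j,g}\pi_gp_ja_j^{gg}-32\max_j\Gamma(\Delta_j).$$

*Proof.* Let $\sigma(g)$ minimize $m_{hg}$ over $h\in\{g\}\cup\{h:(h,g)\in E\}$. Put
$$u_{jg}=\min\Big\{1,\sqrt{\Delta_{jg}/m_{\sigma(g)g}}\Big\},\qquad\bar u_g=\sum_jp_ju_{jg},\qquad t_{jg}=(1-u_{jg})(1-\bar u_g).$$

The constraints outside $E$ hold because $t_{jg}\le1$. Let $(h,g)\in E$, and suppress the indices. If $u<1$, then $\sqrt b\le\sqrt a+u\sqrt\alpha$, and convexity of the square gives $b\le a/(1-u)+u\alpha$. Thus $(1-u)b\le a+u\alpha$, which also holds when $u=1$. Averaging over $j$,
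$$\sum_jp_jt_{jg}b_j^{hg}\le(1-\bar u_g)(1+\bar u_g)\alpha_{hg}\le\alpha_{hg}.$$

On the diagonal, $u<1$ gives $|\sqrt a-\sqrt b|\le u$, so $b\ge a-2u$. The last inequality is trivial when $u=1$. Since $t\ge1-u-\bar u$ and $a\le1$, we have $tb\ge a-3u-\bar u$. The total loss is therefore at most
$$4\sum_jp_j\sum_g\pi_gu_{jg}.$$

Apply (P), for each $h$, to the limits $\alpha_{hg}$ with $\sigma(g)=h\ne g$. This divides $\mathcal G$ into at most eight parts, on each of which $\sigma$ agrees with an assignment. Hence $\sum_g\pi_gu_{jg}\le8\Gamma(\Delta_j)$. □

**Theorem 4.5.** *Suppose that $m_{hg}\ge16\ell$ for all $h\ne g$. For every class $\mathcal C$ and all $P_1,\dots,P_G$, with probability at least $1-\delta$, the rule $\psi_n$ is feasible and*
$$B^\dagger-B(\psi_n)\ \le\ C\min\Big\{L^{5/2}R,\ \sqrt{L(q+G)Q}\Big\}.$$

*Proof.* Put $\rho=\min\{104L^{5/2}R,\ 8\sqrt{L(q+G)Q}\}$. On the event of Theorem 4.3, the inequalities (1) give $\Gamma(\Delta(\phi))\le\rho$ for all $\phi\in\mathcal C^\downarrow$.

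Given the first sample, (2) shows that with probability at least $1-2G^4e^{-\ell}=1-\delta/2$,
$$\Big|\sqrt{\widetilde M^{hg}(\phi_j)}-\sqrt{M^{hg}(\phi_j)}\Big|\le\sqrt{\ell/n_h}\qquad\text{for all }j,h,g.\tag{6}$$
Under (6), each $U_j^{hg}$ is an upper bound and each $W_j^g$ a lower bound for the corresponding rate. Thus $\psi_n$ is feasible, and $B(\psi_n)$ is at least the optimal value of Stage 2. Work on both events from now on.

Let $\psi\in\overline{\mathcal C}$ be feasible. Apply Lemma 4.4 to its components, with true rates as the arrays $a$ and first-sample rates as the arrays $b$. The condition on $E$ holds because $\sum_g\widehat M^{hg}(\psi)\le1$. The lemma produces a feasible solution of Stage 1 with value at least $B(\psi)-32\rho$. Therefore
$$\widehat B(\hat\psi)\ge B^\dagger-32\rho.\tag{7}$$

Now apply Lemma 4.4 to $\hat\psi$. Take $a_j=\widehat M(\phi_j)$, and let $b_j$ consist of $U_j$ off the diagonal and $W_j$ on it. By (6), we may use
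$$\Delta_j=2\Delta(\phi_j)+8\ell\,\mathbf 1_{S_j}.$$
Since $\mathbf 1_{S_j}$ is a profile, (1) gives $\Gamma(\ell\mathbf 1_{S_j})\le\rho/8$, and so $\Gamma(\Delta_j)\le2\rho$. If $(h,g)\in E$, then
$$\alpha_{hg}<\sum_jp_jU_j^{hg}\le2M^{hg}(\hat\psi)+8\ell/n_h\le2M^{hg}(\hat\psi)+\alpha_{hg}/2.$$
Thus $\alpha_{hg}<4M^{hg}(\hat\psi)$, and summing over $g$ verifies the condition on $E$. The lemma produces a feasible solution of Stage 2, and
$$B(\psi_n)\ge\widehat B(\hat\psi)-64\rho.\tag{8}$$
Combining (7) and (8) completes the proof. □

Feasibility did not use the condition on $m_{hg}$, and (8) did not use optimality in Stage 1. Stage 2 can therefore be applied to any member of $\mathcal C$ that meets the limits on the first sample, such as an incumbent solution of (DAMIP) when the density estimates are fixed in advance. Its training benefit then carries over to the population up to $64\rho$.

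## 5 Optimality of the Bound

The lower bounds use Assouad's method (see [19]). Points are arranged in disjoint pairs. An independent fair coin declares one point of each pair *good* and the other *bad*, and the group distributions depend on the coins.

**Lemma 5.1.** *Suppose that reversing any one coin changes the law of the data by relative entropy at most $1/2$. For each pair $i$, let $f_i$ be a $[0,1]$-valued function on the pair, computed from the data, and let $w_i\ge0$ be a fixed weight. With probability at least $1/7$,*
$$\sum_iw_i\big(1-f_i(\mathrm{good})+f_i(\mathrm{bad})\big)\ge\frac14\sum_iw_i .$$

*Proof.* Fix the other coins, and let $x,x'$ be the points of pair $i$. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation. The two expectations of $f_i(x)-f_i(x')$ therefore differ by at most $1$. So the $i$th bracket has mean at least $1/2$.

The weighted average of the brackets lies in $[0,2]$ and has mean at least $1/2$. It is at least $1/4$ with probability at least $(1/2-1/4)/(2-1/4)=1/7$. □

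Exchanging two masses $p$ and $(1+u)p$ costs relative entropy $pu\ln(1+u)\le pu^2$ per observation. We also need, for $a,b,u\in[0,1]$,
$$a+(1+u)b\le1\quad\Longrightarrow\quad1-a-b\ge\frac u3(1-a+b).\tag{9}$$
This follows from $1-a\ge(1+u)b$ and $(1+u)(1-u/3)\ge1+u/3$.

A point is *blank* if every member of $\mathcal C$ reserves judgment on it.

**Theorem 5.2.** *Suppose that every $\alpha_{hg}\le1/6$. Let $v$ be a profile with $v_g\ge2$ whenever $\pi_g>0$. If some $\pi_g=0$, suppose also that there is a blank point. Then*
$$\epsilon^*(\pi)\ge10^{-4}\,\Gamma(v).$$

*Proof.* Let $A_1,\dots,A_G$ have profile $v$, and let $\sigma$ attain $\Gamma(v)$. Put
$$u_g=\tfrac14\min\Big\{1,\sqrt{v_g/m_{\sigma(g)g}}\Big\}.$$

*Choice of groups.* Consider the groups of positive weight. By (P), those with $\sigma(g)\ne g$ can be divided into at most twelve parts such that, within each part, the map $\tau=\sigma$ satisfies
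$$\sum_{g:\ \tau(g)=h}\alpha_{hg}\le1/6\qquad\text{for all }h.\tag{10}$$
Those with $\sigma(g)=g$ form a thirteenth part. There we take $\tau(g)=g+1\pmod G$, so that (10) holds again.

Choose the part with the largest sum of $\pi_gu_g$. Take a uniformly random subset of $\mathcal G$, and keep those $g$ in the part that lie in the subset while $\tau(g)$ does not. Each is kept with probability $1/4$. Hence there is a set $S$ with
$$\tau(S)\cap S=\emptyset,\qquad\sum_{g\in S}\pi_gu_g\ge\Gamma(v)/208.\tag{11}$$

*The distributions.* Give each $h\notin S$ a home point $z_h$. It is a point of $A_h$ if $\pi_h>0$, and the blank point otherwise.

For $g\in S$, write $h=\tau(g)$ and form $r_g=\lfloor v_g/2\rfloor\ge v_g/3$ pairs in $A_g$. Put $(u',u'')=(u_g,0)$ if $\sigma(g)=g$, and $(u',u'')=(0,u_g)$ otherwise.

- Group $g$ has mass $\alpha_{gh}$ at $z_h$. Its remaining mass is shared equally by the pairs, and is divided in the ratio $(1+u'):1$ between the good and bad points.
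- Group $h$ has mass $\alpha_{hg}/r_g$ at each good point, and $(1+u'')\alpha_{hg}/r_g$ at each bad point.

Every $h\notin S$ has its remaining mass at $z_h$. By (10), this mass is at least $1/2$.

Reversing a coin in $A_g$ changes only the distribution of group $\sigma(g)$. The relative entropy for the two samples is at most $2m_{\sigma(g)g}u_g^2/r_g\le3/8$, so Lemma 5.1 applies.

By shattering, some $\phi^*\in\mathcal C^\downarrow$ allocates the good points of $A_g$ to $g$ for $g\in S$, allocates $z_h$ to $h$ when $h\notin S$ and $\pi_h>0$, and reserves judgment on the rest of the support. This classifier is feasible. Let $\psi$ be any feasible rule. We compare it with $\phi^*$ one group at a time.

*Groups outside $S$.* Let $h\notin S$ with $\pi_h>0$, and put $t=1-\psi_h(z_h)$. For $g\in S$ with $\tau(g)=h$, the limit $\alpha_{gh}$ gives
$$\int_{A_g}\psi_h\,dP_g\le t\alpha_{gh}\le t/6 .$$
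On $A_g$ we have $P_h\le4\alpha_{hg}P_g$. By (10), $\psi$ gains at most $t/9$ on these sets. It loses at least $t/2$ at $z_h$. Thus $M^{hh}(\psi)\le M^{hh}(\phi^*)$.

*Groups in $S$.* Let $a$ and $b$ be the averages of $\psi_g$ over the good and bad points of $A_g$, and let $y=\psi_g(z_h)$ with $h=\tau(g)$. Since $P_h\{z_h\}\ge3\alpha_{hg}$, the limit $\alpha_{hg}$ gives
$$a+(1+u'')b+3y\le1.$$
Let $\beta=M^{gg}(\phi^*)\ge5/12$, and put $a'=a+y$ and $b'=b/(1+u')$. Since $\alpha_{gh}\le\beta$, we have $M^{gg}(\psi)\le\beta(a'+b')$. Moreover,
$$a'+(1+u_g)b'\le1,\qquad1-a'+b'\ge\tfrac23(1-a+b),$$
where the second inequality uses $3y\le1-a$ and $u'\le1/4$. By (9),
$$M^{gg}(\phi^*)-M^{gg}(\psi)\ge\beta(1-a'-b')\ge\frac{u_g}{11}(1-a+b).$$

*Conclusion.* Apply Lemma 5.1 to the output of any method, with $f_i=\psi_g$ and $w_i=\pi_gu_g/r_g$ for the pairs in $A_g$. With probability at least $1/7$, the output is infeasible or its benefit falls short of $B(\phi^*)$ by at least
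$$\frac1{44}\sum_{g\in S}\pi_gu_g\ge10^{-4}\,\Gamma(v),$$
using (11). The same holds for some fixed outcome of the coins, and $1/7>\delta$. □

Call $\mathcal C$ *nondegenerate* if it has a blank point and $(2,\dots,2)$ is a profile. Let $\pi\mathbf 1_S$ be the weight vector that rewards only the groups in $S$.

**Theorem 5.3.** *Let $\mathcal C$ be nondegenerate, and suppose that $16\ell/n_h\le\alpha_{hg}\le1/6$ for all $h\ne g$. Then*
$$cR\ \le\ \max_{S\subseteq\mathcal G}\epsilon^*(\pi\mathbf 1_S)\ \le\ CL^{5/2}R.$$

*Proof.* The upper bound follows from Theorem 4.5, since $R$ is nondecreasing in the weights.

Given a profile $v$, let $S=\{g:v_g\ge2\}$. Showing the weights as subscripts,
$$\Gamma_\pi(v)\le\Gamma_{\pi\mathbf 1_S}(v)+\Gamma_\pi(2,\dots,2).$$
Theorem 5.2 bounds the two terms by $10^4\epsilon^*(\pi\mathbf 1_S)$ and $10^4\epsilon^*(\pi)$. □

The maximum over $S$ appears because a method may leave the class and collect benefit in groups that the shattering classifiers neglect. By Theorem 5.2, it can be omitted whenever $R$ is attained, up to a constant factor, by a profile with all entries at least two.

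## 6 Performance on Particular Models

Call the problem *balanced* if $\pi_g=1/G$, $n_h=\nu$ and $\alpha_{hg}=\alpha$. The cyclic shift is then an optimal assignment, so
$$Q=\frac1{\alpha n},\qquad\Gamma(v)=\frac1G\sum_g\min\Big\{1,\sqrt{\frac{v_g}{\alpha\nu}}\Big\}.$$

### 6.1 Linear Rules and Anderson Rules

Both classes below allocate to the group with the largest score if that score is positive, and reserve judgment otherwise. Ties go to the smallest index.

*Linear rules* have scores $\theta_g\cdot x$ for $x\in\mathbb R^d$. *Anderson rules*, the class searched by (DAMIP), have scores
$$x_g-\sum_{i\ne g}\lambda_{ig}x_i,\qquad x\in[0,\infty)^G,\quad\lambda_{ig}\ge0 .$$
Here $x$ holds prior-weighted density estimates that were fixed in advance. The estimates need not be correct.

**Corollary 6.1.** *In a balanced problem, every class with dimension bound $q$ satisfies*
$$\epsilon^*\le C\sqrt{\frac{L(q+G)}{\alpha n}} .$$
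*If $\alpha\le1/6$, then linear rules with $d\ge5$ satisfy*
$$c\min\Big\{1,\sqrt{\frac d{\alpha\nu}}\Big\}\le\epsilon^*\le C\sqrt{\frac{Ld}{\alpha\nu}},$$
*and Anderson rules with $G\ge3$ satisfy the same bounds with $G$ in place of $d$.*

*Proof.* If $\alpha\nu\ge16\ell$, the first claim is Theorem 4.5. Otherwise its right side exceeds one when $C\ge4$.

The labels of $N$ points are determined by the signs of $H=NG(G+1)/2$ affine functions of the parameters. With $q$ parameters, the standard count for hyperplane arrangements gives at most $(2H+1)^q\le(N(G+1)^2)^q$ sign vectors. Thus $Gd$ and $G(G-1)$ are dimension bounds for the two classes, which gives the upper bounds.

For linear rules, put $s=\lfloor(d-1)/2\rfloor$. Divide the points $(1,t,\dots,t^{d-1})$, $t=1,\dots,Gs$, into $G$ sets of size $s$. For any set $I$ of at most $s$ indices, the score $\frac12-\prod_{i\in I}(t-i)^2$ is positive on these points exactly when $t\in I$. So $(s,\dots,s)$ is a profile.

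For Anderson rules, take $A_g=\{e_g+e_i/2:i\ne g\}$ and parameters in $\{1,3\}$. At $e_g+e_i/2$, the score of group $g$ is $1-\lambda_{ig}/2$, and all other scores are negative. So $(G-1,\dots,G-1)$ is a profile.

Theorem 5.2 gives both lower bounds. □

The individual rates do not converge uniformly at these sample sizes. In the linear construction, give group 1 the constant score $1/4$. Its allocation region can then pick out any subset of the other $(G-1)s$ points. Uniform estimation of even one rate $M^{h1}$ therefore requires order $Gd$ observations from group $h$.

### 6.2 Comparison to Standard Methods

Tightening the empirical limits does not recover the factor $G$. Neither does mixing with the classifier that always reserves judgment.

**Proposition 6.2.** *Consider a balanced problem with $\alpha\le1/6$. For each integer $q\ge1$, there is a class with dimension bound $q$, containing the classifier that always reserves judgment, with the following property. For any method that returns a mixture of members of the class, there are distributions under which, with probability at least $1/7$, the output is infeasible or falls short of the best feasible member by at least*
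$$c\min\Big\{1,\sqrt{\frac{qG}{\alpha n}}\Big\}.$$

*Proof.* Take points $z_1,\dots,z_G$ and $q$ further pairs. Besides the classifier that always reserves judgment, the class has $2^q$ members. Each allocates $z_g$ to $g$, allocates exactly one point of every pair to group 1, and reserves judgment on the other.

Let $u=\frac14\min\{1,\sqrt{q/(\alpha\nu)}\}$. Group 2 has mass $\alpha/q$ at each good point, $(1+u)\alpha/q$ at each bad point, and the rest at $z_2$. Every other group $g$ is concentrated at $z_g$. The $2^q$ members have a common benefit $\beta\ge1/2$, and the member that chooses the good points is feasible.

For a mixture $\psi$, let $a$ and $b$ be the averages of $\psi_1$ over the good and bad points. Its benefit is $\beta(a+b)$, and feasibility requires $a+(1+u)b\le1$. By (9) and Lemma 5.1, with probability at least $1/7$ it is infeasible or loses at least $u/24$. □

The saving also depends on the pairwise form of Anderson's limits.

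**Proposition 6.3.** *Replace the limits by $\sum_{g\ne h}M^{hg}\le\alpha$ for each $h$, where $\alpha\le1/6$. Let $n_h=\nu$, $\pi_1=0$, and $\pi_g=1/(G-1)$ for $g\ge2$. For linear rules with $d\ge5$, the minimax loss is at least $c\min\{1,\sqrt{Gd/(\alpha\nu)}\}$.*

*Proof.* In each shattered set $A_g$, $g\ge2$, from Corollary 6.1, form $\lfloor s/2\rfloor$ pairs, and let group $g$ be uniform on them. Let $r$ be the total number of pairs, and put $u=\frac14\min\{1,\sqrt{r/(\alpha\nu)}\}$. Group 1 has mass $\alpha/r$ at each good point, $(1+u)\alpha/r$ at each bad point, and the rest at the origin.

Allocating exactly the good points to their groups is feasible and has benefit $1/2$. For any rule, let $a$ and $b$ be the averages, over all good and all bad points, of the probability of allocating a point of $A_g$ to $g$. Its benefit is $(a+b)/2$, and the limit for group 1 requires $a+(1+u)b\le1$. Apply (9) and Lemma 5.1, and note that $r\ge cGd$. □

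### 6.3 Effect of Unequal Group Sizes

Keep equal priors and a common limit, but let $\kappa$ rare groups have only $\nu_0\le\nu$ observations in each sample, where $\alpha\nu_0\ge16\ell$. An assignment sends at most $\kappa(1+1/\alpha)\le2\kappa/\alpha$ groups to rare groups. Hence
$$Q\le\frac1{G\alpha\nu}+\frac{2\kappa}{G^2\alpha^2\nu_0}.$$
If $\nu_0\ge2\kappa\nu/(\alpha G)$, the second bound of Theorem 4.5 grows by at most a factor $\sqrt2$ over the balanced case. Also, the rare groups contribute at most $2\kappa/(\alpha G)$ to $R$, however complex the class is. When $G$ is large compared with $\kappa/\alpha$, a few small groups therefore do not govern the loss, although all their limits are met.

## 7 Conclusion and Discussion

Under pairwise limits with reserved judgment, the groups can share the cost of a complex class. In balanced problems, the total sample size grows with the dimension plus the number of groups. For linear rules, many groups need no more observations per group than two do, apart from a logarithm. For every nondegenerate class, under the conditions of Theorem 5.3, the profiles determine the loss up to logarithmic factors in the worst case over the rewarded groups.

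The results have several limitations. The output rule is randomized, and zero limits are excluded. The factor $L^{5/2}$ has not been optimized. The bounds concern data rather than computation: Stage 2 is a linear program of size polynomial in $G$, but Stage 1 optimizes over the class, and the decision problem underlying (DAMIP) is NP-complete when $G$ varies [6]. Inequality (8) shows that progress on that optimization problem, exact or heuristic, can be converted into rules that satisfy the limits on new observations.

## References

[1] R. Adams, J. Shawe-Taylor, and B. Guedj. Controlling multiple errors simultaneously with a PAC-Bayes bound. In *Advances in Neural Information Processing Systems*, 2024. (Bounds a joint divergence over several error types by one complexity term, in the spirit of Theorem 4.3(b).)

[2] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *IEEE Symposium on Foundations of Computer Science*, 2021.

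[3] J.A. Anderson. Constrained discrimination between k populations. *Journal of the Royal Statistical Society, Series B*, 31:123–139, 1969.

[4] A. Blum, N. Haghtalab, A.D. Procaccia, and M. Qiao. Collaborative PAC learning. In *Advances in Neural Information Processing Systems*, 2017.

[5] J.P. Brooks and E.K. Lee. Analysis of the consistency of a mixed integer programming-based multi-category constrained discriminant model. *Annals of Operations Research*, 174:147–168, 2010.

[6] J.P. Brooks and E.K. Lee. Solving a multigroup mixed-integer programming-based constrained discrimination model. *INFORMS Journal on Computing*, 26:567–585, 2014.

[7] R.J. Gallagher, E.K. Lee, and D.A. Patterson. Constrained discriminant analysis via 0/1 mixed integer programming. *Annals of Operations Research*, 74:65–88, 1997.

[8] A. Gangrade, A. Kag, and V. Saligrama. Selective classification via one-sided prediction. In *International Conference on Artificial Intelligence and Statistics*, 2021.

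[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[10] M.M. Kalan, Y. Deng, and S. Hamidi. Classification with abstention under class-conditional error constraints. arXiv:2609.22632, 2026.

[11] M.M. Kalan and S. Kpotufe. Distribution-free rates in Neyman-Pearson classification. Preprint, 2024.

[12] H. Narasimhan, H.G. Ramaswamy, S.K. Tavker, D. Khurana, P. Netrapalli, and S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695, 2022.

[13] B.K. Natarajan. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.

[14] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[15] B. Peng. The sample complexity of multi-distribution learning. In *Conference on Learning Theory*, 2024.

[16] C. Scott and R. Nowak. A Neyman-Pearson approach to statistical learning. *IEEE Transactions on Information Theory*, 51:3806–3819, 2005.

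[17] Y. Tian and Y. Feng. Neyman-Pearson multi-class classification via cost-sensitive learning. arXiv:2111.04597, 2021.

[18] X. Tong, Y. Feng, and J.J. Li. Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Science Advances*, 4:eaao1659, 2018.

[19] A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] V.N. Vapnik and A.Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.

[21] Z. Zhang, W. Zhan, Y. Chen, S.S. Du, and J.D. Lee. Optimal multi-distribution learning. In *Conference on Learning Theory*, 2024.
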